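\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IL}{\mathcal{I}_L}
\newcommand{\Nb}{\bar N}
\renewcommand{\Re}{\operatorname{Re}}

\title{\bf The Noise Margin of Data-Driven Unknown Input Reconstruction\\ for Stable Square MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much error in the offline data is tolerated by the unknown input estimator of Breukelman, Shinohara, Lee, and Sandberg. With exact data and any window length $N$ at least the system order $n$, that estimator is stable if and only if the invariant zeros are stable. We consider square, well-conditioned systems with poles of modulus at most $1-h$, white excitation, and the limit of an infinitely long record. Constants depend on the order, the delay, and the conditioning. For $n\ge2$ and small white measurement noise, we prove that the equivalence survives up to a noise level of order $(Nh)^n$ and no further. Beyond this level, the estimator diverges for some minimum-phase systems that are arbitrarily close to the identity. We also treat errors that are correlated with the input, when the feedthrough matrix is invertible. For a fixed window and small $h$, the margin against such errors has order $h^n$, and no method that uses only the Gram matrix of the Hankel data improves this order. Below the margin, the worst-case reconstruction error of the estimator is optimal among these methods up to a constant factor.
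\end{abstract}

\section{Introduction}

By the fundamental lemma \cite{willems}, Hankel matrices of recorded data can replace the model of a linear time-invariant system. Their depth only has to exceed the system order, however slow the dynamics are. This makes autoregressive data-driven methods attractive, since a short window represents a long memory.

The same representation has been used to reconstruct unknown inputs from outputs \cite{eun,shi}. For multiple-input multiple-output (MIMO) systems, Breukelman, Shinohara, Lee, and Sandberg \cite{bsls} proposed a recursion that needs no knowledge of the initial input. They proved that its error matrix $R$ is Schur stable exactly when all invariant zeros are stable. The result provides both an estimator and a data-driven test for stable zeros. It assumes exact data, and \cite{bsls} leaves noise to future work.

The closest robustness result is due to Lee, Jo, Shim, D\"orfler, and Kim \cite[Proposition~3]{lee}. For the forward predictor, they show by continuity that a suitably truncated pseudoinverse keeps the non-minimal modes stable under sufficiently small noise. The admissible level depends on the data and is not quantified. In system identification, it is classical that least-squares models are stable under white excitation \cite{mullis} and can be unstable under colored excitation \cite{soderstrom}. It is also known that equation-error fits favor high frequencies \cite{wahlberg}. For state-feedback design, Peregudin and Dinh \cite{peregudin} recently showed that short experiments on slow systems lose a power of the time constant in noise tolerance. In our setting, the experiment is infinitely long and only the window is short. To our knowledge, the noise margin of the theorem in \cite{bsls} has not been determined.

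We prove the following for well-conditioned square systems with poles of modulus at most $1-h$, under white excitation and in the long-record limit.
\begin{enumerate}
\item The theorem of \cite{bsls} remains true under white measurement noise up to a level of order $\min\{1,Nh\}^n$, with a bound on the reconstruction error. For more general errors, our bound loses a factor $\sqrt N$.
\item For $n\ge2$ and small $Nh$, this order is sharp. The estimator can diverge at that level even if the transfer function is uniformly close to one.
\item For a fixed window, small $h$, and errors that may be correlated with the input, no method based on the Gram matrix of the data does better by more than a constant factor, as a test or as an estimator.
\item Two further examples show that truncating singular values can destabilize the estimator on exact data, and that the restriction to square systems cannot be dropped.
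\end{enumerate}

\emph{Outline:}
Section~\ref{sec:prelim} describes the estimator and the noise model. Section~\ref{sec:main} states and proves the main results. Section~\ref{sec:ex} contains the two examples, and Section~\ref{sec:concl} concludes.

\emph{Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, $X^*$ for the conjugate transpose, $X^\dagger$ for the pseudoinverse, and $e_i$ for the canonical basis vectors. For a sequence $a$, the vector $a_{i:j}$ concatenates $a_i,\dots,a_j$, and
\[
\|a\|_1:=\sum_{j\ge0}\|a_j\|,\qquad \|a\|_2^2:=\sum_{j\ge0}\|a_j\|^2,\qquad \tilde a(z):=\sum_{j\ge0}a_jz^{-j}.
\]
The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of a polynomial are those of its coefficient sequence. The polynomial part of a rational function is $[\,\cdot\,]_+$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Estimator with Exact Data}

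Consider the system
\[
\boldsymbol S:\qquad x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\]
with $m$ inputs and transfer matrix $G(z)=D+C(zI-A)^{-1}B$. Fix an order bound $n\ge1$ and a delay $L\ge0$. Let $\IL$ be the block lower triangular Toeplitz matrix that maps $u_{0:L}$ to $y_{0:L}$ when $x_0=0$. The system is \emph{invertible with delay $L$} if the rows of $[\,I_m\ \ 0\,]$ lie in the row space of $\IL$. Throughout, $N\ge n$ and $\Nb:=N+L$.

Arrange the offline record in Hankel matrices of depth $\Nb+1$ with $T$ columns. Let $Y$ be the output Hankel matrix. Let $U_p$ consist of the first $N$ block rows of the input Hankel matrix, and let $U_f$ be the next block row. With $\Pi:=I-Y^\dagger Y$, the estimator of \cite{bsls} is
\begin{equation}\label{eq:est}
\hat u_k=M_u\hat u_{k-N:k-1}+M_yy_{k-N:k+L},\qquad
M_u=U_f\Pi(U_p\Pi)^\dagger,\quad M_y=(U_f-M_uU_p)Y^\dagger .
\end{equation}
Let $R$ be the block companion matrix with last block row $M_u$. From the block columns of $M_u$ and $M_y$, we form
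\[
P(z):=z^NI-\sum_{j=0}^{N-1}M_{u,j}z^j,\qquad Q(z):=\sum_{j=0}^{\Nb}M_{y,j}z^j ,
\]
so that $\det P(z)=\det(zI-R)$.

\begin{proposition}[Theorem 1 in \cite{bsls}]\label{prop:bsls}
Let $\boldsymbol S$ be minimal, of order at most $n$, and invertible with delay $L$. Let the data be exact, with an input that is persistently exciting of order $n+\Nb+1$. Then $\rho(R)<1$ if and only if all invariant zeros of $\boldsymbol S$ lie in the open unit disc.
\end{proposition}

\subsection{Noisy Offline Data}

\begin{assumption}\label{ass:sys}
For given $0<h\le1$ and $\kappa>0$, the system belongs to the class $\mathcal S(h,\kappa)$ of systems that
\begin{enumerate}
\item are minimal, square, of order at most $n$, and invertible with delay $L$,
\item satisfy $\rho(A)\le1-h$, and
\item satisfy $\|\IL^\dagger\|\le\kappa$ and $\|G(z)^{-1}\|\le\kappa$ for all $|z|=1$.
\end{enumerate}
\end{assumption}

Thus $1/h$ bounds the time constants, and $\kappa$ bounds the conditioning of the inversion problem. Unstable zeros are allowed. Since $A$ is stable, a point $\lambda$ with $|\lambda|\ge1$ is an invariant zero exactly when $\det G(\lambda)=0$.

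\begin{assumption}\label{ass:data}
The vectors $\zeta_k=(u_k,\eta_k)$, $k\in\mathbb Z$, are independent and standard Gaussian. The record consists of $u$ and the stationary output
\[
y_k=Cx_k+Du_k+v_k,\qquad v_k=\sum_{j\ge0}\Delta_j\zeta_{k-j},
\]
where the error $v$ has finite \emph{level}
\[
\sigma:=\sum_{j\ge0}\Big(1+\frac{j}{\Nb+1}\Big)^{1/2}\|\Delta_j\| .
\]
The covariance matrix $\Gamma$ of $(u_{0:\Nb},y_{0:\Nb})$ is nonsingular. Either $v$ is independent of $u$, or $D$ is invertible.
\end{assumption}

The main case is \emph{white noise}, $v_k=\sigma\eta_k$ with $\sigma>0$, for which the last two conditions hold automatically. The general form also covers colored noise and unmodeled dynamics.

By the ergodic theorem, the Gram matrix of the stacked Hankel matrices, divided by $T$, converges almost surely to $\Gamma$. For large $T$, the rows of $U_p$ and $Y$ are therefore independent, and \eqref{eq:est} is the partitioned formula for the least-squares regression of $U_f$ on them. Hence $(M_u,M_y)$ converges to the coefficients of the regression of $u_N$ on $(u_{0:N-1},y_{0:\Nb})$.

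\emph{From now on, $M_u$, $M_y$, $P$, $Q$, and $R$ denote these limits.} A strict inequality $\rho(R)<1$ or $\rho(R)>1$ then holds almost surely for all sufficiently long finite records as well.

Online outputs are taken to be exact. If $\rho(R)<1$, the effect of the initial conditions decays, and the gain from $u$ to the reconstruction error $\hat u-u$ is
\[
\gamma:=\max_{|z|=1}\|P(z)^{-1}Q(z)G(z)-I\| .
\]

\section{Input Reconstruction from Noisy Offline Data}\label{sec:main}

\subsection{Main Results}

The first theorem extends Proposition~\ref{prop:bsls} to noisy data.

\begin{theorem}\label{thm:upper}
There is a constant $c_1$, depending only on $n$ and $L$, with the following property. Under Assumptions~\ref{ass:sys} and~\ref{ass:data}, let
\[
\theta:=\frac{c_1\kappa\sigma}{\min\{1,Nh\}^n}\quad\text{for white noise},\qquad
\theta:=\frac{c_1\kappa\sigma\sqrt N}{\min\{1,Nh\}^n}\quad\text{otherwise}.
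\]
If $\theta\le1/2$, then $R$ has no eigenvalue on the unit circle, and $\rho(R)<1$ if and only if $\boldsymbol S$ has only stable invariant zeros. Moreover, $\gamma\le\theta$.
\end{theorem}

One might expect a small value of $\kappa\sigma$, that is, a high signal-to-noise ratio at every frequency, to be enough. The next theorem shows that the factor $(Nh)^n$ is necessary.

\begin{theorem}\label{thm:diverge}
Let $n\ge2$ and $0<\beta\le1/2$. There is a constant $c_2\in(0,1)$, depending only on $n$, $L$, and $\beta$, with the following property. For every $0<h\le c_2$, there is a scalar system in $\mathcal S(h,2)$ with
\[
|G(z)-1|\le\beta\qquad\text{for all }|z|\ge1,
\]
such that, for every $N\ge n$ and $\ell\in\{1,\dots,n-1\}$, white noise of level
\[
c_2^{-1}(Nh)^{\ell+1}\le\sigma\le c_2(Nh)^{\ell}
\]
results in $\rho(R)\ge1+c_2h$.
\end{theorem}

These systems have only stable zeros, and the trivial estimate $\hat u=y$ has error gain at most $\beta$. Nevertheless, \eqref{eq:est} diverges from almost every initial guess. Together, the two theorems determine the margin.

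\begin{corollary}\label{cor:margin}
Let $n\ge2$. There are positive constants $c_3$, $c_4$, $\sigma_0$, depending only on $n$ and $L$, such that the following holds for all $N\ge n$, all $0<h\le1$, and white noise of level $\sigma\le\sigma_0$.
\begin{enumerate}
\item[(i)] If $\sigma\le c_3(Nh)^n$, the equivalence in Proposition~\ref{prop:bsls} holds for every system in $\mathcal S(h,2)$.
\item[(ii)] If $\sigma\ge c_4(Nh)^n$, then $\rho(R)>1$ for some system in $\mathcal S(h,2)$ with only stable zeros.
\end{enumerate}
\end{corollary}

In terms of design, the requirement $N\ge n$ must be supplemented by a window of order $\sigma^{1/n}/h$. At any fixed small noise level, this is a fixed fraction of the slowest admissible time constant.

We next ask whether the same Hankel matrices can be used better. We call a test \emph{Gram-based} if it is a function of $\Gamma$. We call an estimator Gram-based if it is a function of $\Gamma$ and the online output sequence; it may be nonlinear and noncausal. This includes the long-record limits of least squares, ridge regression, total least squares, and truncated pseudoinverses of the data matrices.

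\begin{theorem}\label{thm:all}
Let $\sigma>0$ and $44\Nb h\le1$. Consider scalar systems in $\mathcal S(h,2)$ and errors of level at most $\sigma$ that satisfy Assumption~\ref{ass:data}.
\begin{enumerate}
\item[(i)] If $\sigma\ge(44\Nb h)^n$, then a system with only stable zeros and a system with an unstable zero can produce the same $\Gamma$. Hence no Gram-based test for stable zeros is correct.
\item[(ii)] For every Gram-based estimator, there are a system with only stable zeros, an error, and an online trajectory with constant input $u\ne0$ such that
\[
\limsup_{k\to\infty}\frac{|\hat u_k-u|}{|u|}\ge\min\Big\{\frac12,\ \frac{2\sigma}{(44\Nb h)^n}\Big\}.
\]
\end{enumerate}
\end{theorem}

For instance, if $n=4$, $\Nb=10$, and $h=10^{-4}$, errors of level $4\cdot10^{-6}$ defeat every Gram-based test. For fixed $N$ and $L$, Theorems~\ref{thm:upper} and~\ref{thm:all} match up to constants. The test $\rho(R)<1$ has the best possible margin, of order $h^n$. Below that margin, \eqref{eq:est} has the best possible worst-case error, of order $\sigma/h^n$.

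\begin{remark}
Theorem~\ref{thm:all} uses errors that are correlated with the input. It does not restrict methods that rely on independent noise, or methods that use correlations at lags beyond $\Nb$. The scalar constructions extend to any $m$ by adding $m-1$ decoupled channels with transfer function one and white noise.
\end{remark}

\subsection{Robustness Analysis}

We prove Theorem~\ref{thm:upper} through four lemmas, all under Assumptions~\ref{ass:sys} and~\ref{ass:data}. The idea is that correlating the data with the regression residual produces a trajectory of $\boldsymbol S$ that is small throughout the window. In this subsection, constants in $O(\cdot)$ depend only on $n$ and $L$.

Fix $\xi\in\mathbb C^m\setminus\{0\}$, and consider the rows $p(z):=\xi^*P(z)=\sum p_jz^j$ and $q(z):=\xi^*Q(z)=\sum q_jz^j$. Define the residual and its variance by
\[
\varepsilon_k:=\sum_{j=0}^Np_ju_{k+j}-\sum_{j=0}^{\Nb}q_jy_{k+j},\qquad J:=\E|\varepsilon_0|^2>0 .
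\]
For $a\in\{u,x,y,v,\zeta\}$, let $r^a_j:=\E[a_j\bar\varepsilon_0]$. The normal equations and causality give
\begin{equation}\label{eq:normal}
r^u_j=0\quad(0\le j<N\text{ or }j>\Nb),\qquad r^y_j=0\quad(0\le j\le\Nb).
\end{equation}
Finally, set
\[
d_j:=CA^jr_0^x+r^v_j\quad(j\ge0),\qquad f(z):=p(z)-q(z)G(z).
\]

\begin{lemma}\label{lem:identity}
We have $d_j=0$ for $0\le j<N$, and $r^u_{N:\Nb}=-\IL^\dagger d_{N:\Nb}$. On the unit circle,
\begin{equation}\label{eq:identity}
\big\|[\,f\ \ 0\,]-q\tilde\Delta\big\|^2+J=2\Re\big(f\tilde r^u-q\tilde d\big).
\end{equation}
\end{lemma}

\begin{proof}
Multiplying the system equations by $\bar\varepsilon_0$ and taking expectations gives
\begin{equation}\label{eq:traj}
\tilde r^y=G\tilde r^u+\tilde d .
\end{equation}
By \eqref{eq:normal}, it follows that $d_j=0$ for $j<N$ and $\IL r^u_{N:\Nb}=-d_{N:\Nb}$. If $D$ is invertible, so is $\IL$. Otherwise, $v$ is independent of $u$, and
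\[
r^u_{N:\Nb}=[\,I_m\ \ 0\,]^\top\xi-\IL^\top q_{N:\Nb}^* .
\]
This vector lies in the image of $\IL^\top$, since the system is invertible with delay $L$. In both cases, $r^u_{N:\Nb}=-\IL^\dagger d_{N:\Nb}$.

Next, $\E[\varepsilon_k\bar\varepsilon_0]=\sum_jp_jr^u_{k+j}-\sum_jq_jr^y_{k+j}$. By \eqref{eq:normal}, neither $p\tilde r^u$ nor $q\tilde r^y$ contains a positive power of $z$. Therefore,
\[
\sum_{k\ge0}\E[\varepsilon_k\bar\varepsilon_0]z^{-k}=p\tilde r^u-q\tilde r^y\overset{\eqref{eq:traj}}{=}f\tilde r^u-q\tilde d .
\]
Twice the real part of the left-hand side is $J$ plus the spectral density of $\varepsilon$. Since $\varepsilon$ is the white process $\zeta$ filtered by $[\,f\ \ 0\,]-q\tilde\Delta$, we obtain \eqref{eq:identity}.
\end{proof}

The second lemma concerns free responses. Filters with the small norm in part (ii) are known in adaptive denoising \cite{juditsky}; we include a short proof.

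\begin{lemma}\label{lem:free}
(i) Every sequence $\phi_j=CA^jx$ satisfies
\[
\|\phi\|_1\le\Big(\frac{8n}{\min\{1,Nh\}}\Big)^n\sum_{j=0}^{N-1}\|\phi_j\| .
\]
(ii) For $N\le j\le\Nb$, there are real numbers $t_{ji}$ with $A^j=\sum_{i=0}^{N-1}t_{ji}A^i$ and $\sum_it_{ji}^2=O(1/N)$.
\end{lemma}

\begin{proof}
For an integer $K\ge1$, write $\det(I-sA^K)=\sum_{i=0}^na_{K,i}s^i$. Then $a_{K,0}=1$ and $|a_{K,i}|\le\binom ni$. By the Cayley--Hamilton theorem,
\begin{equation}\label{eq:CH}
\sum_{i=0}^na_{K,i}A^{j-iK}=0\qquad(j\ge nK).
\end{equation}

For (i), take $K=\lfloor N/n\rfloor\ge N/(2n)$. By \eqref{eq:CH}, the coefficients of $\det(I-z^{-K}A^K)\tilde\phi(z)$ vanish from index $N$ on. Their norms therefore sum to at most $2^n\sum_{j<N}\|\phi_j\|$. We recover $\tilde\phi$ by multiplying with at most $n$ geometric series $(1-\lambda^Kz^{-K})^{-1}$, where $|\lambda|\le1-h$. Each series has absolute coefficient sum at most
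\[
\frac1{1-e^{-Kh}}\le\frac2{\min\{1,Kh\}}\le\frac{4n}{\min\{1,Nh\}} .
\]

For (ii), suppose first that $N\ge2n(L+1)$. There are at least $N/(2n)$ integers $K$ with $L<K\le N/n$. For each of them, \eqref{eq:CH} expresses $A^j$ through powers with exponents in $[0,N)$. We average these expressions over $K$. For fixed $i\ge1$, the exponents $j-iK$ are distinct, so the terms with this $i$ form a coefficient vector of norm at most $\binom ni\sqrt{2n/N}$. The total norm is at most $2^n\sqrt{2n/N}$.

If $N<2n(L+1)$, then $N$ and $j$ are bounded. It suffices to reduce $z^j$ modulo the characteristic polynomial of $A$, whose coefficients are bounded by $2^n$.
\end{proof}

\begin{lemma}\label{lem:noise}
In general, $\|r^v\|_1\le\sigma\sqrt{(\Nb+1)J}$. For white noise, $\|q\|_1=O(\|q\|_2)$ and $\|r^v\|_1=O(\sigma\sqrt J)$.
\end{lemma}

\begin{proof}
We have $r^v_j=\sum_i\Delta_ir^\zeta_{j-i}$, where $\sum_{l\in\mathbb Z}\|r^\zeta_l\|^2=J$ and $r^\zeta_l=0$ for $l>\Nb$. The Cauchy--Schwarz inequality gives
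\[
\|r^v\|_1\le\sum_{i\ge0}\|\Delta_i\|\sum_{l=-i}^{\Nb}\|r^\zeta_l\|\le\sum_{i\ge0}\|\Delta_i\|\sqrt{(\Nb+1+i)J}=\sigma\sqrt{(\Nb+1)J}.
\]

Now let the noise be white, and let $\Sigma$ be the covariance of $x_0$. The optimal $p_0,\dots,p_{N-1}$ cancel the contribution of $u_{0:N-1}$ to $\varepsilon_0$. Hence $q$ minimizes
\begin{equation}\label{eq:cost}
\Big\|\sum_{j=0}^{\Nb}q_jCA^j\Sigma^{1/2}\Big\|^2+\big\|\xi^*[\,I_m\ \ 0\,]-q_{N:\Nb}\IL\big\|^2+\sigma^2\|q\|_2^2 ,
\end{equation}
and the minimum is $J$. Consider the replacement
\begin{equation}\label{eq:replace}
q_i\ \longleftarrow\ -\sum_{j=N}^{\Nb}t_{ji}q_j\qquad(0\le i<N).
\end{equation}
It makes the first term of \eqref{eq:cost} zero and leaves the second unchanged, so it cannot decrease the third. By Lemma~\ref{lem:free}(ii), $\sum_{i<N}\|q_i\|^2=O(\|q\|_2^2/N)$. Only $L+1$ other coefficients remain, and thus $\|q\|_1=O(\|q\|_2)$. The last claim follows from $r^v_j=-\sigma^2q_j^*$ and $\sigma\|q\|_2\le\sqrt J$.
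\end{proof}

The last lemma treats vanishing noise. Its orthogonality step is the standard argument for minimum-norm predictors \cite{kumaresan,lee}.

\begin{lemma}\label{lem:limit}
For a fixed system and white noise with $\sigma\to0$, the matrix $R$ converges. The eigenvalues of the limit in $\{|\lambda|\ge1\}$ are exactly the invariant zeros in that set.
\end{lemma}

\begin{proof}
The first two terms of \eqref{eq:cost} vanish exactly when $qG$ is a polynomial of degree $N$ with leading coefficient $\xi^*$. Such rows $q$ exist, by invertibility and \eqref{eq:replace}. As $\sigma\to0$, the minimizer of \eqref{eq:cost} converges to the one of least norm. Thus $P$ and $Q$ converge, and their limits satisfy $P=QG$. We work with these limits.

Let $|\lambda|\ge1$. If $G(\lambda)$ is singular, so is $P(\lambda)$. Suppose instead that $G(\lambda)$ is invertible and that $\xi^*P(\lambda)=0$ for some $\xi\ne0$. Then $q(\lambda)=0$, so $q=(z-\lambda)g$ for a polynomial row $g\ne0$. The product $gG=p/(z-\lambda)$ is a polynomial of degree less than $N$. Adding a multiple of $g$ to $q$ therefore preserves the constraint, and minimality makes the coefficient sequences of $q$ and $g$ orthogonal. From $zg=q+\lambda g$, we get $\|g\|_2^2=\|q\|_2^2+|\lambda|^2\|g\|_2^2$. This contradicts $|\lambda|\ge1$.
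\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:identity}, the free response $CA^jr_0^x$ equals $-r_j^v$ for $0\le j<N$. Lemmas~\ref{lem:identity} and~\ref{lem:free}(i) give
\[
\|d\|_1\le2\Big(\frac{8n}{\min\{1,Nh\}}\Big)^n\|r^v\|_1,\qquad \|r^u\|_1\le\kappa\sqrt{L+1}\,\|d\|_1 .
\]
Put $\vartheta:=\theta/4\le1/8$. By Lemma~\ref{lem:noise}, we can choose $c_1$ so that
\[
\|r^u\|_1\le\vartheta\sqrt J,\qquad\kappa\|d\|_1\le\vartheta\sqrt J,\qquad\kappa\sigma\le\vartheta .
\]

Evaluate all functions at a point of the unit circle, and let $a:=\|[\,f\ \ 0\,]-q\tilde\Delta\|$. Since $\|q\|\le\kappa\|qG\|$, identity \eqref{eq:identity} yields
\begin{equation}\label{eq:key}
a^2+J\le2\vartheta\sqrt J\,\big(\|f\|+\|qG\|\big).
\end{equation}
The left-hand side is at least $2a\sqrt J$. Also, $a\ge\|f\|-\vartheta\|qG\|$, because $\|\tilde\Delta\|\le\sigma$. Hence $\|f\|\le\vartheta\|f\|+2\vartheta\|qG\|$. Using $\|qG\|\le\|p\|+\|f\|$, we obtain
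\begin{equation}\label{eq:gain}
\|f\|\le\frac{2\vartheta}{1-3\vartheta}\|p\|\le\theta\|p\| .
\end{equation}
If $p$ vanished at this point, then so would $f$ and $qG$, contradicting \eqref{eq:key} and $J>0$. As $\xi$ is arbitrary, $P$ is invertible on the unit circle. Moreover, \eqref{eq:gain} reads $\|\xi^*(P-QG)\|\le\theta\|\xi^*P\|$ for all $\xi$, which is $\gamma\le\theta$.

It remains to locate the eigenvalues. If $v$ is not white, first deform it along $tv+(1-t)\sigma\eta'$, with $t$ decreasing from $1$ to $0$, where $\eta'$ is an additional independent standard white noise. Then decrease the level of the white noise toward zero. Along this path, Assumption~\ref{ass:data} holds and the level is at most $\sigma$. Thus $R$ varies continuously and has no eigenvalue on the unit circle. By Lemma~\ref{lem:limit} and Assumption~\ref{ass:sys}, its limit has none either. Consequently, $R$ is Schur stable if and only if the limit is, and Lemma~\ref{lem:limit} completes the proof.
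\end{proof}

\subsection{Lower Bounds}

In the $\ell$th noise range of Theorem~\ref{thm:diverge}, the regression resolves only $\ell$ of the $n$ slow modes. We show that it then inverts a truncated Hessenberg realization, a reduced model of the kind studied in \cite{mullis,yousuff}. We construct a system close to one for which every such truncation has an unstable zero.

\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
Constants in $O(\cdot)$ may now depend on $n$, $L$, and $\beta$, but not on $N$, $h$, or $\sigma$.

\emph{Step 1: The system.}
Let $\Omega_n:=\sum_{i<n}(e_ie_{i+1}^\top-e_{i+1}e_i^\top)$. For a small $\alpha>0$, define
\[
F:=\Omega_n-\tfrac12e_ne_n^\top-\tfrac{\alpha^2}2e_1e_1^\top+\alpha e_ne_1^\top,\qquad b:=e_n-\alpha e_1,\qquad C:=\alpha e_1^\top .
\]
Then
\begin{equation}\label{eq:lyap}
F+F^\top+bb^\top=0 .
\end{equation}
The matrix $F$ is lower Hessenberg with unit superdiagonal, so $(F,C)$ is observable. At $\alpha=0$, the pair $(F,b)$ is controllable, and \eqref{eq:lyap} shows that $F$ is Hurwitz. Both properties persist for small $\alpha$.

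Let $G_c(s):=1+C(sI-F)^{-1}b$. We can fix $\omega>0$, and then $\alpha>0$, such that the eigenvalues of $F$ have real parts at most $-2\omega$, and such that $|G_c(s)-1|\le\beta$ whenever $\Re s\ge-\omega$ or $|s|\ge\|F\|+1$. With $\tau:=h/\omega$, set
\[
A:=I+\tau F,\qquad B:=\tau b,\qquad D:=1,
\]
so that $G(1+\tau s)=G_c(s)$. For small $h$, we have $\rho(A)\le1-h$. The inequality $|1+\tau s|\ge1$ means $2\Re s\ge-\tau|s|^2$, so for small $h$ it places $s$ in one of the two regions above. Hence $|G(z)-1|\le\beta$ for $|z|\ge1$. This also gives $\|\IL-I\|\le\beta$, and the system belongs to $\mathcal S(h,2)$.

Write the state covariance as $\Sigma=\tau S$. Then $FS+SF^\top+\tau FSF^\top+bb^\top=0$, and \eqref{eq:lyap} implies $S=I+O(\tau)$.

If no constant $c_2$ exists, there are a fixed $\ell$ and a sequence of triples $(N,\tau,\sigma)$ such that, with $\delta:=N\tau$,
\begin{equation}\label{eq:regime}
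\delta^{\ell+1}/\sigma\to0,\qquad\sigma/\delta^\ell\to0,\qquad\rho(R)\le1+o(\tau).
\end{equation}
In particular, $\delta$, $\tau$, and $\sigma$ tend to zero. We derive a contradiction, using the notation of the previous subsection with $\xi=1$.

\emph{Step 2: The size of $Q$ near $z=1$.}
Taking $q_{N:\Nb}=[\,1\ \ 0\,]\IL^{-1}$ and \eqref{eq:replace} as a competitor in \eqref{eq:cost} shows that $J=O(\sigma^2)$. Together with Lemma~\ref{lem:noise} and $\IL\to I$, this gives
\begin{equation}\label{eq:q}
\|q\|_1=O(1),\qquad q_{N:\Nb}\to[\,1\ \ 0\,].
\end{equation}
Expand $Q(1+\tau s)=\sum_i\mu_is^i$, where $\mu_i=\tau^i\sum_j\binom jiq_j$. Since $|\mu_i|\le\|q\|_1(\Nb\tau)^i/i!$, we have
\begin{equation}\label{eq:expand}
Q(1+\tau s)=\sum_{i=0}^\ell\mu_is^i+O(\delta^{\ell+1})
\end{equation}
on each bounded set, and also when $F$ is substituted for $s$. Let
\[
\mu:=\max_{i\le\ell}|\mu_i|,\qquad w:=SQ(A)^\top C^\top .
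\]
Then $\|w\|=O(\mu+\delta^{\ell+1})$ and $r_0^x=-\tau w$. Thus $d_j=-\tau CA^jw-\sigma^2q_j$. For $0\le j<N$, Lemma~\ref{lem:identity} and the binomial theorem give
\begin{equation}\label{eq:stat}
-\frac{\sigma^2}{\delta}Nq_j=CA^jw=\sum_{i=0}^{\ell-1}\frac1{N^i}\binom ji\,\delta^iCF^iw+O(\delta^\ell\|w\|).
\end{equation}
The sum on the right is a polynomial in $j$ of degree less than $\ell$.

Let $\pi_N$ be the monic orthogonal polynomial of degree $\ell$ for the uniform measure on $\{0,1/N,\dots,1-1/N\}$. Its roots lie in $[0,1-1/N]$, so its coefficients are bounded and $\pi_N(1)>0$. As $N\to\infty$, it converges to the monic Legendre polynomial on $[0,1]$. Therefore $\inf_{N\ge n}\pi_N(1)>0$. By orthogonality, \eqref{eq:regime}, \eqref{eq:q}, and \eqref{eq:stat},
\[
\sum_{j=0}^{\Nb}\pi_N(j/N)q_j=\pi_N(1)+o(1)+O(\mu\delta^{\ell+1}/\sigma^2).
\]
On the other hand, $\pi_N(j/N)$ is a linear combination, with bounded coefficients, of the functions $N^{-i}\binom ji$, $i\le\ell$. The same sum is therefore $O(\mu/\delta^\ell)$. We conclude that $1/\mu=O(\delta^{-\ell}+\delta^{\ell+1}/\sigma^2)$. By \eqref{eq:regime},
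\begin{equation}\label{eq:mu}
\delta^{\ell+1}=o(\mu),\qquad\sigma^2/\delta^\ell=o(\mu).
\end{equation}

\emph{Step 3: The limit of $Q$.}
By \eqref{eq:expand} and \eqref{eq:mu}, along a subsequence, $Q(1+\tau s)/\mu$ converges locally uniformly to a nonzero polynomial $Q_0(s)$ of degree at most $\ell$. Likewise, $Q(A)/\mu\to Q_0(F)$ and $w/\mu\to Q_0(F)^\top C^\top$.

Consider the functions $j\mapsto N^{-i}\binom ji$, $i<\ell$, on $\{0,\dots,N-1\}$. They are linearly independent for each $N\ge n$. As functions of $t=j/N$, they converge uniformly to $t^i/i!$ when $N\to\infty$. Hence the coefficients of a linear combination are bounded by a constant times its mean absolute value, uniformly in $N$. The left-hand side of \eqref{eq:stat} has mean absolute value $O(\sigma^2/\delta)$, by \eqref{eq:q}. Thus, for $i<\ell$,
\[
|CF^iw|=O\big(\delta^{-i}(\sigma^2/\delta+\delta^\ell\mu)\big)=O(\sigma^2/\delta^\ell+\delta\mu)=o(\mu).
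\]
By the Hessenberg structure, the rows $CF^i$, $i<\ell$, have the same span as $e_1^\top,\dots,e_\ell^\top$. It follows that the first $\ell$ entries of $CQ_0(F)$ vanish.

Let $F_\ell$, $b_\ell$, $C_\ell$ be the leading blocks of dimension $\ell$. For $i<\ell$, we have $CF^i=[\,C_\ell F_\ell^i\ \ 0\,]$, and the first $\ell$ entries of $CF^\ell$ are $C_\ell F_\ell^\ell$. Hence $C_\ell Q_0(F_\ell)=0$. Since $(F_\ell,C_\ell)$ is observable, $Q_0$ is a nonzero multiple of $\det(sI-F_\ell)$.

\emph{Step 4: The limit of $P$.}
For $j\ge0$, the coefficient of $z^j$ in $P-QG$ is the coefficient of $u_j$ in $\varepsilon_0$, which is $r_j^u$. Therefore,
\[
P(z)=[QG]_+(z)+\sum_{j=N}^{\Nb}r_j^uz^j .
\]
By Lemma~\ref{lem:identity} and \eqref{eq:mu}, $\|r^u_{N:\Nb}\|=O(\tau\mu+\sigma^2)=o(\mu)$. At $z=1+\tau s$ with $s$ bounded, the powers $z^j$ in the sum are bounded, and
\[
[QG]_+(z)=Q(z)G_c(s)-C(sI-F)^{-1}Q(A)b .
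\]
Consequently, $P(1+\tau s)/\mu\to[Q_0G_c]_+(s)$ locally uniformly in $\Re s>0$.

This polynomial part depends on $G_c$ only through the numbers $CF^ib=C_\ell F_\ell^ib_\ell$, $i<\ell$. It therefore equals $Q_0(s)\big(1+C_\ell(sI-F_\ell)^{-1}b_\ell\big)$, which is a nonzero multiple of $\det(sI-F_\ell+b_\ell C_\ell)$. Because $\ell<n$,
\[
F_\ell-b_\ell C_\ell=\Omega_\ell+\tfrac{\alpha^2}2e_1e_1^\top .
\]
This matrix has trace $\alpha^2/2$, so it has an eigenvalue $s_0$ with $\Re s_0\ge\alpha^2/(2\ell)$. By Hurwitz's theorem, $P$ has a root $1+\tau(s_0+o(1))$. Hence $\rho(R)\ge1+\tau\alpha^2/(2\ell)-o(\tau)$, contradicting \eqref{eq:regime}.
\end{proof}

For the bound on all Gram-based methods, we use a slow component whose sign cannot be seen within one window.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $h_1:=16nh<1$, and define
\[
V(z):=\frac h{z-1+h},\qquad V_1(z):=\frac{h_1}{z-1+h_1},\qquad W:=2VV_1^{n-1}=\sum_{j\ge n}w_jz^{-j}.
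\]
The poles of $W$ lie in $[0,1-h]$. Thus $0\le w_j\le2hh_1^{n-1}\binom{j-1}{n-1}$, and
\begin{equation}\label{eq:head}
\sum_{j\le\Nb}w_j\le2hh_1^{n-1}\binom{\Nb}n\le\frac{(16e\Nb h)^n}{8n}\le\frac{\sigma_1}8,\qquad\sigma_1:=(44\Nb h)^n\le1 .
\end{equation}

For $0<t\le1$, consider minimal realizations of $G_\pm:=1\pm tW$. By \eqref{eq:head}, both satisfy $\|\IL^{-1}\|\le2$. Choose the errors
\[
v_k^\pm:=\mp t\sum_{j\le\Nb}w_ju_{k-j}+\frac{t\sigma_1}2\eta_k .
\]
They satisfy Assumption~\ref{ass:data} and have level at most $t\sigma_1(\sqrt2/8+1/2)\le t\sigma_1$. The recorded outputs are
\[
y_k^\pm=u_k+\frac{t\sigma_1}2\eta_k\pm t\sum_{j>\Nb}w_ju_{k-j}.
\]
For $0\le k\le\Nb$, the last sum involves only inputs at negative times. Changing the sign of those inputs preserves their joint law with all other entries of $\zeta$. Hence the two experiments have the same $\Gamma$.

For (i), take $t=1$. On $|z|\ge1$, we have
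\[
|V|\le1,\qquad|V_1|\le1,\qquad|1-V_1|\le\frac{|z-1|}{h_1},\qquad|(z-1)V|=h|1-V|\le2h .
\]
It follows that $|W-2V|\le4(n-1)h/h_1\le1/4$. The function $V$ maps $|z|\ge1$ into the disc with diameter $[-h/(2-h),1]$. Therefore $\Re(1+2V)\ge3/4$, and $|G_+|\ge1/2$ on $|z|\ge1$. On the unit circle,
\[
|1-2V|=\frac{|z-1-h|}{|z-1+h|}\ge1,
\]
so $|G_-|\ge3/4$. Both systems thus belong to $\mathcal S(h,2)$, and $G_+$ has only stable zeros. Since $G_-(1)=-1$ and $G_-(\infty)=1$, the system $G_-$ has a real zero larger than one.

For (ii), take $t=\min\{1/4,\sigma/\sigma_1\}$. Then $|tW|\le1/2$ on $|z|\ge1$, so both systems lie in $\mathcal S(h,2)$ and have only stable zeros. In equilibrium, the constant inputs $u_\pm=1/(1\pm2t)$ both produce the output $y\equiv1$. A Gram-based estimator returns the same sequence in the two cases. At each time, its relative error for one of them is at least $(u_--u_+)/(u_-+u_+)=2t$. One of the two cases occurs infinitely often.
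\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Statement (i) follows from Theorem~\ref{thm:upper} with $c_3=1/(4c_1)$ and $\sigma_0\le c_3$. For (ii), take $\beta=1/2$ and $c_4=1/c_2$, and choose $h'\ge h$ with $\sigma=c_2^{-1}(Nh')^n$. If $\sigma_0\le c_2^{2n-1}$, then $Nh'\le c_2^2$, and hence $\sigma\le c_2(Nh')^{n-1}$. Theorem~\ref{thm:diverge} with $\ell=n-1$ provides the required system in $\mathcal S(h',2)\subseteq\mathcal S(h,2)$.
\end{proof}

\section{Further Examples}\label{sec:ex}

\subsection{The Truncated Implementation}

The implementation in \cite{bsls} discards small singular values of $Y$ and $U_p\Pi$. We show that this can cause divergence even with exact data. Fix $N\ge n\ge2$ and $L$, and take the system of Theorem~\ref{thm:diverge} with white excitation and $v=0$. We scale the Hankel matrices by $T^{-1/2}$, measure the threshold on this scale, and let $T\to\infty$. The limiting singular values of $Y$ are at least $1-\beta$, so a small threshold affects only $U_p\Pi$.

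The Gram matrix of the rows of $U_p\Pi$ and $U_f\Pi$ converges to the conditional covariance $\Xi$ of $u_{0:N}$ given $y_{0:\Nb}$. Since $u_j=y_j-Cx_j$ and $x_{j+1}=(A-BC)x_j+By_j$,
\[
\Xi_{ij}=C(A-BC)^i\,\Sigma'\,\big(C(A-BC)^j\big)^\top ,
\]
where $\Sigma'$ is the conditional covariance of $x_0$. The cross-covariance of $x_0$ and $y_{0:\Nb}$ is $O(\tau)$, so $\Sigma'=\tau I+O(\tau^2)$. The upper left entry of $F-bC$ is $\alpha^2/2$. With $\lambda:=1+\alpha^2\tau/2$, we obtain
\[
\Xi_{ij}=\Xi_{00}\big(\lambda^{i+j}+O(\tau^2)\big),\qquad\Xi_{00}=\alpha^2\tau+O(\tau^2).
\]
Thus $U_p\Pi$ has one singular value of order $h^{1/2}$, and the others are $O(h^{3/2})$. A threshold between them gives
\[
M_{u,j}=\frac{\lambda^{N+j}}{\sum_{i<N}\lambda^{2i}}+O(\tau^2),\qquad P(1)\le1-\lambda+O(\tau^2)<0
\]
for small $h$. As $P$ is monic, it has a real root larger than one. For every sufficiently small threshold, choosing $h$ equal to the threshold therefore yields a system within $\beta$ of the identity whose truncated estimator is unstable.

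\subsection{More Outputs than Inputs}

Theorem~\ref{thm:upper} fails for tall systems, even if all poles are at the origin. Consider the system of order $L+1$ with the two outputs
\[
y_k^{(1)}=u_k,\qquad y_k^{(2)}=u_{k-L}+3u_{k-L-1}.
\]
It has no invariant zeros, and its first sensor measures the input directly. For $N\ge L+1$ and white noise of level $\sigma$, the regression is
\[
\hat u_N=\frac{y^{(1)}_N+y^{(2)}_{\Nb}-3u_{N-1}}{2+\sigma^2}.
\]
Indeed, its residual is a multiple of $\sigma u_N-\eta_N^{(1)}-\eta_{\Nb}^{(2)}$, which is uncorrelated with every regressor. Hence $\rho(R)=3/(2+\sigma^2)>1$ for all $0<\sigma<1$, whatever the window length.

\section{Conclusions and Future Work}\label{sec:concl}

We determined how far the stability theorem of \cite{bsls} extends to noisy offline data, for well-conditioned stable square systems under white excitation and long records. For order $n\ge2$ and small white noise, the margin has order $(Nh)^n$. The window must therefore grow with the slowest time constant, although exact data only require it to reach the order. For a fixed window and errors that may be correlated with the input, every Gram-based method has the same limitation, and the estimator is optimal among them up to constants.

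Three questions remain open. Our bounds for general errors differ by a factor $\sqrt N$ when the window grows. We have not optimized the dependence of the constants on $n$ and $L$. Finally, we have not quantified the record length needed to reach the limit.

\section*{Usage of Generative AI}
This manuscript, including its proofs, was produced by an AI model. All examples are derived analytically, and no simulations were run.

\end{document}
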